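# Halpern's Iteration and the Failure of the Blum–Hanson Property in $L^p$ ($1<p<\infty$, $p\ne2$)

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $1<p<\infty$, $p\neq2$, we construct a surjective linear isometry of $L^p[0,1]$ whose powers tend weakly to zero, but for which Halpern's iteration, with suitable parameters satisfying $\alpha_n\to0$ and $\sum\alpha_n=\infty$, fails to converge strongly for every nonzero anchor. The same operator shows that $L^p[0,1]$ does not have the Blum–Hanson property. An isometry of $L^p$ also induces an isometry of each $L^r$. We prove that weak convergence of the induced powers to zero, for all $r$ in a set $\Theta\subset(1,\infty)$, guarantees strong convergence of the iteration for all isometries and all such parameters exactly when $\sum_{r\in\Theta}(r-1)/r^2=\infty$.

## 1. Introduction

Let $E$ be a real Banach space. A mapping $T:E\to E$ is *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in E$. In 1967, Halpern [1] proposed to approximate a fixed point of $T$ by choosing an *anchor* $u$ and a starting point $x_1$, and setting

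$$x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n\quad(n\ge1).\tag{1}$$

We call a sequence $\{\alpha_n\}\subset(0,1)$ *admissible* if it satisfies

(C1) $\lim_{n\to\infty}\alpha_n=0$;

(C2) $\sum_{n=1}^\infty\alpha_n=\infty$.

Neither condition can be omitted [1], but together they do not give convergence for all nonexpansive mappings [2]. A series of papers has therefore looked for the mappings for which they do suffice. Chidume and Chidume [3] and Suzuki [4] treated averaged mappings. Saejung [5] treated strongly nonexpansive mappings in a class of Banach spaces that contains $L^p$, $1<p<\infty$. In Hilbert spaces, Saejung and Wongchan [6] treated strongly quasi-nonexpansive sequences with a demiclosedness condition, and the more general scheme

$$x_{n+1}=\alpha_n\bigl(f(x_n)+g(T_nx_n)\bigr)+(1-\alpha_n)T_nx_n,\tag{2}$$

where the Lipschitz constants of $f$ and $g$ have sum less than $1$.

For linear $T$, this search leads to an old problem of ergodic theory. By Lemma 5 below, (1) converges strongly to a fixed point $z$ for all admissible parameters if and only if

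$$\frac1N\sum_{j=1}^NT^{n_j}u\tag{3}$$

converges strongly to $z$ for every increasing sequence $\{n_j\}$. This forces $T^nu\to z$ weakly, and the question is whether the converse holds. We say that $E$ has the *Blum–Hanson property* if, whenever the powers of a linear nonexpansive operator converge weakly to an operator $P$, all the averages (3) converge strongly to $Pu$. Some authors require this of each weakly convergent orbit separately, which is a stronger demand.

Blum and Hanson [7] proved such a statement in 1960 for mixing measure-preserving transformations. The property holds in Hilbert spaces [8, 9] and in $L^1$ [9]. In 1975, Akcoglu and Sucheston [10] proved the conclusion for *positive* nonexpansive operators on $L^p$, $1<p<\infty$. Müller and Tomilov [11] established the property for $\ell^p$. It fails in some spaces of continuous functions [12], and for some power-bounded operators on Hilbert space [11]. Lefèvre, Matheron, and Primot [13] gave a geometric criterion that covers further spaces. The case of $L^p[0,1]$, $1<p<\infty$, $p\ne2$, is left open in [13] and in Grivaux's survey [14], and we know of no later solution.

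We show that the answer is negative for every such $p$, even for surjective isometries (Theorem 6). This determines which spaces $L^p(\mu)$, with $\mu$ $\sigma$-finite and $1<p<\infty$, have the property (Corollary 9). In Section 5 we find a sharp Müntz-type condition that restores strong convergence for isometries (Theorem 11). In particular, it is not enough that both $T^n$ and $T^{-n}$ tend weakly to zero.

The counterexample is an isometry whose positive powers tend weakly to zero while its negative powers do not. This cannot happen for a unitary operator. It can happen in $L^p$ because a function $v$ may have mean zero while $|v|^{p-1}\operatorname{sgn}v$ does not, the fact behind Opial's example [15]. We reproduce this asymmetry at infinitely many time scales by the classical cutting-and-stacking method (see [16]). The resulting correlations are one-sided analogues of the coefficients of a Riesz product.

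## 2. Preliminaries

Weak convergence of operators means convergence in the weak operator topology. We write $\langle\cdot,\cdot\rangle$ for the usual pairing of functions or sequences, and $q=p/(p-1)$. For $s>0$ and $t\in\mathbb R$, put

$$t^{\langle s\rangle}=|t|^s\operatorname{sgn}t.$$

This operation is applied to functions pointwise. The Mazur map $v\mapsto v^{\langle p/r\rangle}$ is a homeomorphism of $L^p$ onto $L^r$. We use four known results.

**Lemma 1** (see [17, Lemma 2.3]). *Let $a_n\ge0$, $\gamma_n\in[0,1]$, $\sum\gamma_n=\infty$, and $t_n\to0$. If $a_{n+1}\le(1-\gamma_n)a_n+\gamma_nt_n$ for all $n$, then $a_n\to0$.*

**Lemma 2** (see [18]). *If $1<p<\infty$ and $p\ne2$, a linear isometry of $L^p(\mu)$ into itself maps disjointly supported functions to disjointly supported functions.*

**Lemma 3** (see [19, Theorem 15.23]). *A bounded holomorphic function on the strip $0<\operatorname{Re}z<1$ is identically zero if it vanishes on a set $Z\subset(0,1)$ with $\sum_{s\in Z}s(1-s)=\infty$.*

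This is Blaschke's theorem, transferred from the disc by the map $z\mapsto\tan(\pi(z-\frac12)/2)$.

**Lemma 4** (see [8, 9, 11]). *Hilbert spaces and the spaces $\ell^p$, $1<p<\infty$, have the Blum–Hanson property.*

For a finite nonempty set $A$ of nonnegative integers, put $M_A=|A|^{-1}\sum_{a\in A}T^a$. The parts of the next lemma that concern (3) are standard (compare [20]).

**Lemma 5.** *Let $T$ be a linear nonexpansive operator on $E$, and let $\{x_n\}$ be given by (1).*

(i) *If $T^nu\to0$ weakly and $\{\alpha_n\}$ is admissible, then $x_n\to0$ weakly.*

(ii) *If $\eta_N:=\sup_{|A|=N}\|M_Au\|\to0$ and $\{\alpha_n\}$ is admissible, then $x_n\to0$ strongly.*

(iii) *Given sets $A_k$ with $|A_k|\to\infty$, there are an admissible $\{\alpha_n\}$ and an increasing $\{n_j\}$ such that, for all $u$ and $x_1$, both $\limsup_n\|x_n\|$ and $\limsup_N\|N^{-1}\sum_{j\le N}T^{n_j}u\|$ are at least $\liminf_k\|M_{A_k}u\|$.*

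*Consequently, for a fixed $u$, the following are equivalent: $\eta_N\to0$; all averages (3) tend strongly to $0$; and $x_n\to0$ strongly for every admissible $\{\alpha_n\}$.*

*Proof.* Put $\beta_{n,0}=\prod_{i=1}^n(1-\alpha_i)$ and $\beta_{n,j}=\alpha_j\prod_{i=j+1}^n(1-\alpha_i)$. These numbers have sum $1$, and

$$x_{n+1}=\beta_{n,0}T^nx_1+\sum_{j=1}^n\beta_{n,j}T^{n-j}u.\tag{4}$$

For admissible parameters, $\max_{0\le j\le n}\beta_{n,j}\to0$: use (C1) for large $j$ and (C2) for each fixed $j$. This gives (i).

Fix $N$. For large $n$, the vector $(N\beta_{n,j})_{j=1}^n$ lies in the polytope $\{t\in[0,1]^n:\sum t_j\le N\}$. Its vertices are the indicators of sets with at most $N$ elements. Hence $\limsup\|x_n\|\le\max_{i\le N}i\eta_i/N$. Letting $N\to\infty$ gives (ii).

For (iii), put $N_k=|A_k|$, $b_k=\lceil\sqrt{N_k}\rceil$, $t_0=0$, and $t_k=t_{k-1}+1+\max A_k$. The times $t_k-a$, $a\in A_k$, lie in $(t_{k-1},t_k]$. At the $i$th of them, in increasing order, let $\alpha_n=1/(b_k+i)$. At all other times let $\alpha_n=2^{-n}$. Then (C1) holds. The $k$th block contributes at least $N_k/(b_k+N_k)$ to $\sum\alpha_n$, so (C2) holds too.

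If the parameters $2^{-n}$ in the $k$th block were zero, the products would telescope and give

$$x_{t_k+1}=\frac{N_k}{b_k+N_k}M_{A_k}u+\frac{b_k}{b_k+N_k}T^{t_k-t_{k-1}}x_{t_{k-1}+1}.$$

All iterates have norm at most $C=\max\{\|u\|,\|x_1\|\}$, so restoring those parameters causes an error of at most $2C\,2^{-t_{k-1}}$. Thus $\|x_{t_k+1}-M_{A_k}u\|\to0$.

Finally, pass to a subsequence of $\{A_k\}$ with $|A_k|\ge k(1+m_{k-1})$, where $m_0=0$ and $m_k=\max(A_1\cup\dots\cup A_k)$. Let $\{n_j\}$ enumerate $\bigcup_k(A_k\setminus[0,m_{k-1}])$. Its initial segment $A_k'=\{n_j\}\cap[0,m_k]$ differs from $A_k$ only within $[0,m_{k-1}]$. Hence $\|M_{A_k'}-M_{A_k}\|\to0$, which proves (iii).

The last assertion follows from (ii) and (iii). □

If $z$ is a fixed point of $T$, the lemma applies to the sequence $\{x_n-z\}$, whose anchor is $u-z$.

## 3. Main Results

**Theorem 6.** *Let $1<p<\infty$, $p\ne2$, and put*

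$$c_p=\frac{2^{p-1}-2}{2^p+5}\neq0.$$

*There are a surjective linear isometry $T$ of $L^p[0,1]$ and integers $h_k\uparrow\infty$ such that*

$$T^n\to0\ \text{ weakly}\quad(n\to+\infty),\qquad T^{-h_k}\to c_pI\ \text{ weakly}\quad(k\to\infty).\tag{5}$$

*Moreover, there are an increasing sequence $\{n_j\}$ and an admissible sequence $\{\alpha_n\}$ such that, for all $u,x_1\in L^p[0,1]$, the sequence (1) tends weakly to $0$ and*

$$\limsup_{N\to\infty}\Bigl\|\frac1N\sum_{j=1}^NT^{n_j}u\Bigr\|\ge|c_p|\,\|u\|,\qquad\limsup_{n\to\infty}\|x_n\|\ge|c_p|\,\|u\|.\tag{6}$$

*In particular, for $u\ne0$ neither sequence converges strongly.*

We first introduce the finite objects from which $T$ is built. Let $X$ be a finite set. A *profile* on $\mathbb Z^d\times X$ is a finitely supported real function $w$ with $\sum|w|=1$. We omit $X$ when it has one element. For $m\in\mathbb Z^d$, let $S^mw(x,\iota)=w(x-m,\iota)$. For $0<s<1$, define

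$$R_s^w(m)=\bigl\langle S^mw^{\langle s\rangle},w^{\langle1-s\rangle}\bigr\rangle=\sum_{x,\iota}w(x,\iota)^{\langle s\rangle}\,w(x+m,\iota)^{\langle1-s\rangle}.$$

The vector $w^{\langle s\rangle}$ has norm one in $\ell^{1/s}$. By Hölder's inequality and a change of variable,

$$R_s^w(0)=1,\qquad|R_s^w(m)|\le1,\qquad R_s^w(-m)=R_{1-s}^w(m).\tag{7}$$

We need two lemmas. The first moves a profile to $\mathbb Z$, and the second turns a sequence of profiles into an isometry. Only the case $d=1$ of the first, and parts (i) and (ii) of the second, are used for Theorem 6. The rest is used in Section 5. Let $e_1,\dots,e_d$ be the standard basis of $\mathbb Z^d$.

**Lemma 7.** *Let $W$ be a profile on $\mathbb Z^d\times X$ and let $\delta>0$. There are a profile $w$ on $\mathbb Z$ with $\max|w|\le\delta$, a finite set $D\subset\mathbb Z^d$ containing $0$ and all $\pm e_i$, and an additive map $\pi:\mathbb Z^d\to\mathbb Z$ which is injective on $D$ and is the identity if $d=1$, such that for every $s\in(0,1)$:*

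(i) *$R_s^w(\pi(m))=R_s^W(m)$ for $m\in D$, and $|R_s^w(n)|\le\delta$ for $n\notin\pi(D)$;*

(ii) *$\bigl\|\sum_{i=1}^dS^{-\pi(e_i)}w^{\langle s\rangle}\bigr\|_{1/s}=\bigl\|\sum_{i=1}^dS^{-e_i}W^{\langle s\rangle}\bigr\|_{1/s}$.*

*Proof.* Choose an integer $L\ge1$ such that $W$ is supported in $(-L,L)^d\times X$. Put

$$D=[-2L,2L]^d\cap\mathbb Z^d,\qquad\pi(m)=\sum_{i=1}^dm_i(4L+1)^{i-1}.$$

Then $\pi$ maps $D$ bijectively onto an interval $[-B,B]\cap\mathbb Z$.

Choose an integer $J\ge1/\delta$, and number the pairs $(\iota,j)\in X\times\{1,\dots,J\}$ by $\nu=1,\dots,J|X|$. For the $\nu$th pair, put

$$w_\nu\bigl(3B2^\nu+\pi(x)\bigr)=W(x,\iota)/J\qquad(x\in[-L,L]^d\cap\mathbb Z^d),$$

and let $w_\nu$ vanish elsewhere. These pieces are disjointly supported, and each has $\ell^1$ norm at most $1/J$. Their sum $w$ is a profile.

The difference between a point in the support of $w_{\nu'}$ and a point in the support of $w_\nu$ lies in $3B(2^{\nu'}-2^\nu)+[-B,B]$. For the ordered pairs with $\nu\ne\nu'$, these intervals are pairwise disjoint and miss $[-B,B]$. So if $|n|>B$, at most one pair of pieces contributes to $R_s^w(n)$, and Hölder's inequality bounds its contribution by $1/J$. If $n=\pi(m)$ with $m\in D$, only the pairs with $\nu=\nu'$ contribute. Their total is $R_s^W(m)$, because $\pi$ is injective on $D$. This proves (i).

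After a shift by $-e_i$, the support of $W$ is still in $[-L,L]^d\times X$. The map $\pi$ is injective on this box, and the translates of its image by the numbers $3B2^\nu$ are disjoint. Adding the $(1/s)$th powers of the norms over the pieces gives (ii). □

**Lemma 8.** *Let $w_1,w_2,\dots$ be profiles on $\mathbb Z$ with $\max|w_k|\le1/2$, and let $B_1,B_2,\dots$ be finite nonempty subsets of $\mathbb Z$. There are integers $1=h_0<h_1<\cdots$ and surjective linear isometries $T_r$ of $L^r[0,1]$, $1<r<\infty$, conjugate to one another by the Mazur maps, such that the following hold with $s=1/r$.*

(i) *If $\sup_{m\ge1}|R_s^{w_k}(m)|\to0$ as $k\to\infty$, then $T_r^n\to0$ weakly as $n\to+\infty$. The same holds with $m\le-1$ and $n\to-\infty$.*

(ii) *If $R_s^{w_k}(-1)\to c$, then $T_r^{-h_k}\to cI$ weakly.*

(iii) *If $|B_k|^{-1}\|\sum_{m\in B_k}S^mw_k^{\langle s\rangle}\|_r\ge c$ for all $k$, then*

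$$\liminf_{k\to\infty}\frac1{|B_k|}\Bigl\|\sum_{m\in B_k}T_r^{mh_{k-1}}u\Bigr\|\ge c\|u\|\qquad(u\in L^r[0,1]).$$

*Proof.* *Step 1: the intervals.* Choose integers $\ell_k\ge1$ such that $[-\ell_k,\ell_k]$ contains $B_k$ and the support of $w_k$. Put

$$h_k=(4\ell_k+1)h_{k-1},\qquad\Lambda_k=\{j\in\mathbb Z:|j|<h_k/2\}.$$

Every element of $\Lambda_k$ is uniquely of the form $j+ih_{k-1}$ with $j\in\Lambda_{k-1}$ and $|i|\le2\ell_k$.

We define partitions $\{\Delta_{k,j}\}_{j\in\Lambda_k}$ of $[0,1-2^{-k-1})$ into intervals, starting from $\Delta_{0,0}=[0,1/2)$. Cut $\Delta_{k-1,j}$ into intervals $\Delta_{k,j+ih_{k-1}}$ of lengths $|w_k(i)|\,|\Delta_{k-1,j}|$, one for each $i$ with $w_k(i)\ne0$. Some indices of $\Lambda_k$ remain unused. Assign to them any partition of $[1-2^{-k},1-2^{-k-1})$ into intervals of positive length.

By induction, $|\Delta_{k,j}|\le2^{-k-1}$. Let $V_k$ be the span of the indicators of the $\Delta_{k,j}$. These spaces increase, and their union $V$ is dense in every $L^r[0,1]$, $1<r<\infty$.

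Put $\varphi_{k,j}=\pm\mathbf 1_{\Delta_{k,j}}/|\Delta_{k,j}|$, choosing the signs inductively so that

$$\varphi_{k-1,j}=\sum_iw_k(i)\,\varphi_{k,j+ih_{k-1}}.\tag{8}$$

*Step 2: the operator.* For a sequence $a$ on $\mathbb Z$ supported in $\Lambda_k$, let

$$\Gamma_k^sa=\sum_{j\in\Lambda_k}a(j)\,\varphi_{k,j}^{\langle s\rangle}.$$

These functions make up $V_k$. Since the intervals are disjoint,

$$\|\Gamma_k^sa\|_r=\|a\|_r,\qquad\langle\Gamma_k^sa,\Gamma_k^{1-s}b\rangle=\langle a,b\rangle.$$

Let $\gamma_k^s$ be the sequence equal to $w_k(i)^{\langle s\rangle}$ at $ih_{k-1}$ and to zero off the multiples of $h_{k-1}$. The terms of (8) are disjointly supported, so

$$\Gamma_{k-1}^sa=\Gamma_k^s(a*\gamma_k^s).\tag{9}$$

The support of $a*\gamma_k^s$ stays in $\Lambda_k$ under every shift of size at most $\ell_kh_{k-1}$.

Define

$$T_r\Gamma_k^sa=\Gamma_k^sSa\quad\text{whenever $a$ and $Sa$ are supported in }\Lambda_k.$$

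Every element of $V$ has such a representation for all large $k$. The definition is consistent, by (9), because convolution commutes with $S$. It gives a linear isometry of $V$ onto itself, whose inverse is defined in the same way from $S^{-1}$. Hence $T_r$ extends to a surjective linear isometry of $L^r[0,1]$. Since $\Lambda_k$ is an interval,

$$T_r^n\Gamma_k^sa=\Gamma_k^sS^na\quad\text{whenever $a$ and $S^na$ are supported in }\Lambda_k.\tag{10}$$

The Mazur maps act on the sequences $a$ coordinatewise, and so they commute with $S$. By continuity, they conjugate the operators $T_r$ to one another.

*Step 3: the correlations.* Let $u=\Gamma_k^sa$, $v=\Gamma_k^{1-s}b$, and $n\in\mathbb Z$. Choose $l>k$ with $h_{l-1}\ge|n|$. By (9) and (10),

$$\langle T_r^nu,v\rangle=\bigl\langle S^n(a*\gamma_{k+1}^s*\dots*\gamma_l^s),\ b*\gamma_{k+1}^{1-s}*\dots*\gamma_l^{1-s}\bigr\rangle.$$

Expanding the convolutions gives

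$$\langle T_r^nu,v\rangle=\sum\langle S^ma,b\rangle\prod_{i=k+1}^lR_s^{w_i}(m_i),\tag{11}$$

where the sum runs over all representations

$$n=m+\sum_{i=k+1}^lm_ih_{i-1},\qquad|m|<h_k,\quad|m_i|\le2\ell_i.$$

There are at most two possible values of $m$, since $m\equiv n\pmod{h_k}$. Each determines the digits $m_i$ uniquely. Also $\sum_{i<j}2\ell_ih_{i-1}<h_{j-1}$, so the highest nonzero digit has the sign of $n-m$.

If $n\ge h_k$, then $n-m>0$, so every term of (11) contains a factor with $m_i\ge1$. By (7) and Hölder's inequality,

$$|\langle T_r^nu,v\rangle|\le2\|u\|_r\|v\|_{r/(r-1)}\ \sup_{i>k}\ \sup_{m\ge1}|R_s^{w_i}(m)|\qquad(n\ge h_k).$$

Any given $u,v\in V$ belong to $V_k$ for all large $k$. So the hypothesis of (i) gives $\langle T_r^nu,v\rangle\to0$, and density proves (i). Negative $n$ is treated in the same way.

If $n=-h_k$, the only representation has $m=0$, $m_{k+1}=-1$, and all other digits zero. Thus

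$$\langle T_r^{-h_k}u,v\rangle=R_s^{w_{k+1}}(-1)\,\langle u,v\rangle\qquad(u,v\in V_k),$$

which proves (ii).

Finally, let $u=\Gamma_{k-1}^sa$. By (9) and (10), the coefficient of $\varphi_{k,j+ih_{k-1}}^{\langle s\rangle}$ in $\sum_{m\in B_k}T_r^{mh_{k-1}}u$ is $a(j)\sum_{m\in B_k}w_k(i-m)^{\langle s\rangle}$. Hence

$$\Bigl\|\sum_{m\in B_k}T_r^{mh_{k-1}}u\Bigr\|=\|u\|\,\Bigl\|\sum_{m\in B_k}S^mw_k^{\langle s\rangle}\Bigr\|_r.$$

This proves (iii) for $u\in V$, and then for all $u$ by density. □

*Proof of Theorem 6.* Put $\kappa=2^p+5$. Define a profile $W$ on $\mathbb Z\times\{1,2\}$ by

$$W(0,1)=\frac{2^p}\kappa,\qquad W(1,1)=\frac1\kappa,\qquad W(0,2)=\frac2\kappa,\qquad W(1,2)=-\frac2\kappa,$$

and $W=0$ elsewhere. Then $R_s^W(1)=(2^{ps}-2)/\kappa$, and $R_s^W(m)=0$ for $m\ge2$. By (7),

$$R_{1/p}^W(m)=0\quad(m\ge1),\qquad R_{1/p}^W(-1)=R_{1/q}^W(1)=c_p.$$

Lemma 7 with $\delta=1/(k+1)$ gives profiles $w_k$ on $\mathbb Z$ with $\max|w_k|\le1/2$ and

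$$\sup_{m\ge1}|R_{1/p}^{w_k}(m)|\le\frac1{k+1},\qquad R_{1/p}^{w_k}(-1)=c_p.$$

Apply Lemma 8 with $B_k=\{0\}$, and let $T=T_p$. Parts (i) and (ii) give (5).

Let $A_k=\{h_{2k}-h_j:k\le j<2k\}$. Since $T$ is a surjective isometry,

$$\|M_{A_k}u\|=\Bigl\|\frac1k\sum_{j=k}^{2k-1}T^{-h_j}u\Bigr\|.$$

The vectors on the right tend weakly to $c_pu$. Therefore $\liminf_k\|M_{A_k}u\|\ge|c_p|\|u\|$ for every $u$. Lemma 5(iii) gives (6), and Lemma 5(i) gives the weak convergence of $\{x_n\}$ to $0$. The averages (3) also tend weakly to $0$, so neither sequence has a strong limit when $u\ne0$. □

The construction is unchanged if complex coefficients are allowed. Hence the complex space $L^p[0,1]$ also fails the Blum–Hanson property.

## 4. Deduced Results

### 4.1. Blum and Hanson's Property in $L^p(\mu)$

**Corollary 9.** *Let $\mu$ be $\sigma$-finite and $1<p<\infty$. The following are equivalent.*

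(i) *For every linear nonexpansive operator on $L^p(\mu)$ with weakly convergent powers, (1) converges strongly for all $u$, $x_1$, and admissible $\{\alpha_n\}$.*

(ii) *$L^p(\mu)$ has the Blum–Hanson property.*

(iii) *Either $p=2$ or $\mu$ is purely atomic.*

*Proof.* Lemma 4 gives (iii)⇒(ii), the finite-dimensional case being trivial. If $T^n\to P$ weakly, then $Pu$ is a fixed point. So Lemma 5, applied to $u-Pu$, gives (ii)⇒(i).

Suppose that (iii) fails. Then there is an atomless set of finite positive measure. Restriction to this set, followed by a conditional expectation, gives a norm-one projection $Q$ of $L^p(\mu)$ onto an isometric copy of $L^p[0,1]$. Let $T$ be the operator of Theorem 6 on this copy. Then $(TQ)^n=T^nQ\to0$ weakly, and $TQ$ violates (i). □

### 4.2. Saejung and Wongchan's Scheme

The obstruction persists for the scheme (2). The proof uses Suzuki's comparison argument [21].

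**Corollary 10.** *Let $p$, $T$, and $\{\alpha_n\}$ be as in Theorem 6. Let $f,g:L^p[0,1]\to L^p[0,1]$ have Lipschitz constants with sum $\theta<1$, and let $\{x_n\}$ be given by (2) with $T_n=T$. Then $\{x_n\}$ converges strongly if and only if $f(0)+g(0)=0$.*

*Proof.* Let $\{y_n\}$ be Halpern's sequence with anchor $u=f(0)+g(0)$, and put $a_n=\|x_n-y_n\|$. Then

$$a_{n+1}\le(1-\alpha_n)a_n+\theta\alpha_n\|x_n\|\le\bigl(1-(1-\theta)\alpha_n\bigr)a_n+\theta\alpha_n\|y_n\|.$$

By Lemma 1, $x_n\to0$ if and only if $y_n\to0$. By (4) and (6), the latter holds if and only if $u=0$. Any strong limit of $\{x_n\}$ is a fixed point of $T$ by (C1), and is therefore $0$ by (5). □

## 5. A Discussion on Akcoglu and Sucheston's Result

For positive operators, weak convergence of the powers is enough [10]. We now ask what can replace positivity for isometries.

Let $\mu$ be $\sigma$-finite, and let $T$ be a linear isometry of $L^p(\mu)$ into itself, where $1<p<\infty$ and $p\ne2$. For $1<r<\infty$, put

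$$T_rv=\bigl(T(v^{\langle r/p\rangle})\bigr)^{\langle p/r\rangle}\qquad(v\in L^r(\mu)).$$

Lemma 2 shows that $T_r$ is linear and isometric on simple functions, and hence on $L^r(\mu)$. This notation agrees with Lemma 8.

**Theorem 11.** *Let $1<p<\infty$, $p\neq2$, and $\Theta\subset(1,\infty)$.*

(i) *Suppose that $\sum_{r\in\Theta}(r-1)/r^2=\infty$. Let $\mu$ be $\sigma$-finite, and let $T$ be a linear isometry of $L^p(\mu)$ such that $T_r^n\to0$ weakly for every $r\in\Theta$. Then all averages (3), and all sequences (1) with admissible parameters, tend strongly to $0$ in $L^p(\mu)$.*

(ii) *Suppose that $\sum_{r\in\Theta}(r-1)/r^2<\infty$. Then there is a surjective linear isometry $T$ of $L^p[0,1]$ such that $T_r^n\to0$ weakly as $|n|\to\infty$ for every $r\in\Theta\cup\{p,q\}$, and yet (6) holds, with some $c>0$ in place of $|c_p|$, for some increasing $\{n_j\}$, some admissible $\{\alpha_n\}$, and all $u,x_1$.*

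Part (ii) requires two more lemmas. The first is modelled on the complex-variable proof of the Müntz–Szász theorem [19, Theorem 15.26].

**Lemma 12.** *Let $Z\subset(0,1)$ satisfy $\sum_{s\in Z}s(1-s)<\infty$, and let $s_0\in(0,1)\setminus Z$. There is $c>0$ such that, for each finite $Z_0\subset Z$, some profile $W$ supported in a set $\{0,1\}\times X$ satisfies*

$$R_s^W(1)=0\quad(s\in Z_0),\qquad|R_{s_0}^W(1)|\ge c.$$

*Proof.* All constants below are independent of $Z_0$. Put $b_s(z)=(z-s)/(z+s)$ for $s\le1/2$, and $b_s(z)=b_{1-s}(1-z)$ for $s>1/2$. Define

$$G(z)=z^2(1-z)^2e^{z^2}\prod_{s\in Z_0}b_s(z).$$

This function is holomorphic near the strip $0\le\operatorname{Re}z\le1$ and vanishes on $Z_0$. On the strip we have $|b_s|\le1$. We also have $|b_s'(z)|\le2s/|z|^2$ for $s\le1/2$, and $|b_s'(z)|\le2(1-s)/|1-z|^2$ for $s>1/2$. Since $\sum_{s\in Z}\min\{s,1-s\}<\infty$, it follows that

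$$|G(x+iy)|+|G'(x+iy)|\le C_1e^{-y^2/2}\qquad(0\le x\le1).$$

The same summability gives $\sum_{s\in Z}(1-|b_s(s_0)|)<\infty$, and no $b_s(s_0)$ is zero. Hence $|G(s_0)|\ge c_1>0$.

By Cauchy's theorem, the real function

$$\rho(\xi)=\frac1{2\pi}\int_{\mathbb R}G(x+iy)e^{-(x+iy)\xi}\,dy$$

does not depend on $x\in[0,1]$. Plancherel's theorem, applied to $G$ and $G'$, bounds $\int(1+\xi^2)e^{2x\xi}\rho(\xi)^2d\xi$ uniformly in $x$. The Cauchy–Schwarz inequality and Fourier inversion then give

$$0<\Omega:=\int(1+e^\xi)|\rho(\xi)|\,d\xi\le C_2,\qquad G(s)=\int e^{s\xi}\rho(\xi)\,d\xi\quad(0<s<1).$$

With $t=e^\xi/(1+e^\xi)$, we have $e^{s\xi}/(1+e^\xi)=t^s(1-t)^{1-s}$. So the vector $(G(s)/\Omega)_{s\in Z_0\cup\{s_0\}}$ is the barycenter of a probability measure on the compact set

$$\bigl\{\pm\bigl(t^s(1-t)^{1-s}\bigr)_{s\in Z_0\cup\{s_0\}}:0\le t\le1\bigr\}.$$

In finite dimensions, such a barycenter is a finite convex combination. Thus there are finitely many $t_\iota\in[0,1]$ and $\lambda_\iota\in\mathbb R$ with $\sum|\lambda_\iota|=1$ and

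$$\sum_\iota\lambda_\iota t_\iota^s(1-t_\iota)^{1-s}=G(s)/\Omega\qquad(s\in Z_0\cup\{s_0\}).$$

Put $W(0,\iota)=|\lambda_\iota|t_\iota$ and $W(1,\iota)=\lambda_\iota(1-t_\iota)$. The left side above is then $R_s^W(1)$, and we may take $c=c_1/C_2$. □

The next lemma removes the correlations in both time directions while keeping a large average.

**Lemma 13.** *Let $W$ be a profile supported in $\{0,1\}\times X$, and let $d\ge1$. There is a profile $Y$ on a set $\mathbb Z^d\times X'$ such that, for every $s\in(0,1)$:*

(i) *if $R_s^W(1)=0$, then $R_s^Y(m)=0$ for all $m\ne0$;*

(ii) *$\bigl\|d^{-1}\sum_{i=1}^dS^{-e_i}Y^{\langle s\rangle}\bigr\|_{1/s}\ge|R_s^W(-1)|$.*

*Proof.* Let $X'=X^d\times\{0,\dots,d+1\}$. For $\varepsilon\in\{0,1\}$, define a profile by

$$Y_\varepsilon(x;\iota,t)=\begin{cases}\prod_{i=1}^dW(x_i,\iota_i)&\text{if }t=\varepsilon+x_1+\dots+x_d,\\0&\text{otherwise,}\end{cases}$$

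and let $Y=Y_0$. Shifts do not change $t$. Therefore $R_s^Y(m)=0$ unless $\sum m_i=0$, and in that case $R_s^Y(m)=\prod_iR_s^W(m_i)$. A nonzero $m$ with $\sum m_i=0$ has a coordinate $m_i\ge1$. This proves (i).

For each $i$, the constraints on $t$ in $S^{-e_i}Y_0$ and in $Y_1$ coincide. Hence

$$\bigl\langle S^{-e_i}Y_0^{\langle s\rangle},Y_1^{\langle1-s\rangle}\bigr\rangle=R_s^W(-1).$$

Averaging over $i$ and applying Hölder's inequality gives (ii). □

*Proof of Theorem 11.* (i) Let $\|u\|_p=1$ and $u_n=T^nu$. The functions

$$F_n(z)=\int_{\{u_nu\ne0\}}\operatorname{sgn}(u_nu)\,|u_n|^{pz}|u|^{p(1-z)}\,d\mu$$

are holomorphic on $0<\operatorname{Re}z<1$, and $|F_n|\le1$ by Hölder's inequality. For $r\in\Theta$,

$$F_n(1/r)=\bigl\langle T_r^nu^{\langle p/r\rangle},u^{\langle p-p/r\rangle}\bigr\rangle\to0.$$

By Montel's theorem and Lemma 3, $F_n\to0$ on the whole strip.

Consider the kernel

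$$K(v,v')=\int\operatorname{sgn}(vv')\min\{|v|,|v'|\}^p\,d\mu,$$

which is continuous on $L^p\times L^p$. By Lemma 2, $K(Tv,Tv')=K(v,v')$ for simple functions, and hence for all $v,v'$. Thus $K(u_a,u_b)=K(u_{|a-b|},u)$. For $\lambda,\lambda'>0$ we have

$$\min\{\lambda,\lambda'\}=\frac1{2\pi}\int_{\mathbb R}\frac{\lambda^{1/2+iy}\,(\lambda')^{1/2-iy}}{1/4+y^2}\,dy.$$

Fubini's theorem and dominated convergence therefore give

$$K(u_n,u)=\frac1{2\pi}\int_{\mathbb R}\frac{F_n(1/2+iy)}{1/4+y^2}\,dy\to0.\tag{12}$$

For a set $A$ with $|A|=N$, define

$$\psi(\omega,t)=\frac1N\sum_{a\in A}\operatorname{sgn}(u_a(\omega))\,\mathbf 1_{\{t<|u_a(\omega)|\}}\qquad(t>0),$$

and let $d\nu=d\mu\otimes pt^{p-1}dt$. Then $M_Au=\int_0^\infty\psi(\cdot,t)\,dt$, $|\psi|\le1$, and $\int|\psi|\,d\nu\le1$. Moreover,

$$\int\psi^2\,d\nu=\frac1{N^2}\sum_{a,b\in A}K(u_a,u_b)\le\varepsilon_N,$$

where $\varepsilon_N$ does not depend on $A$ and tends to zero by (12).

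If $0\le\chi\le1$ on $(0,\infty)$, then $H(t)=\int_0^t\chi$ satisfies $H(t)\le t$. So

$$\Bigl(\int_0^\infty\chi\,dt\Bigr)^p=\int_0^\infty pH^{p-1}\chi\,dt\le\int_0^\infty pt^{p-1}\chi\,dt.$$

Fix $\delta>0$. Apply this inequality, for each $\omega$, to $\chi=\delta^{-1}|\psi|\mathbf 1_{\{|\psi|\le\delta\}}$ and to $\chi=|\psi|\mathbf 1_{\{|\psi|>\delta\}}\le\psi^2/\delta$. Integrating in $\omega$ and using Minkowski's inequality, we get

$$\|M_Au\|_p\le\delta^{1-1/p}+(\varepsilon_N/\delta)^{1/p}.$$

Let $N\to\infty$ and then $\delta\to0$. We obtain $\sup_{|A|=N}\|M_Au\|_p\to0$, and Lemma 5 applies.

(ii) Put $s_0=1/q$ and $Z=\{1/r:r\in\Theta\cup\{p\}\}\setminus\{s_0\}$. This set is countable, and it contains $1/p$ because $p\ne2$. Choose finite sets $Z_k$ increasing to $Z$, with $1/p\in Z_1$.

Lemma 12 gives $c>0$ and profiles $W_k$ such that $R_s^{W_k}(1)=0$ for $s\in Z_k$ and, by (7), $|R_{1/p}^{W_k}(-1)|\ge c$. Apply Lemma 13 to $W_k$ with $d=k$, and then Lemma 7 with $\delta=1/(k+1)$. We obtain profiles $w_k$ on $\mathbb Z$ with $\max|w_k|\le1/2$, and $k$-element sets $B_k=\{-\pi(e_i):1\le i\le k\}$, such that

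$$\sup_{m\ne0}|R_s^{w_k}(m)|\le\frac1{k+1}\quad(s\in Z_k),\qquad\frac1k\Bigl\|\sum_{m\in B_k}S^mw_k^{\langle1/p\rangle}\Bigr\|_p\ge c.$$

By (7), the first estimate also holds for $s=1/q$.

Let $T=T_p$ be given by Lemma 8. Part (i) of that lemma gives the asserted weak convergence. Let $A_k$ be a translate of $h_{k-1}B_k$ consisting of nonnegative integers. Since $T$ is a surjective isometry, part (iii) gives $\liminf_k\|M_{A_k}u\|\ge c\|u\|$ for every $u$. Lemma 5(iii) completes the proof. □

*Remark 14.* In Theorem 11(ii), we also have $(T^nu)^{\langle p-1\rangle}=T_q^nu^{\langle p-1\rangle}\to0$ weakly. So weak convergence to zero of every orbit together with its image under the duality mapping still does not make (C1) and (C2) sufficient in $L^p$.

*Remark 15.* Theorem 11 is sharp as a condition on the set $\Theta$. We do not claim that the hypothesis of part (i) is necessary for an individual isometry.

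## References

[1] B. Halpern, "Fixed points of nonexpanding maps," *Bulletin of the American Mathematical Society*, vol. 73, pp. 957–961, 1967.

[2] T. Suzuki, "Reich's problem concerning Halpern's convergence," *Archiv der Mathematik*, vol. 92, pp. 602–613, 2009.

[3] C. E. Chidume and C. O. Chidume, "Iterative approximation of fixed points of nonexpansive mappings," *Journal of Mathematical Analysis and Applications*, vol. 318, pp. 288–295, 2006.

[4] T. Suzuki, "A sufficient and necessary condition for Halpern-type strong convergence to fixed points of nonexpansive mappings," *Proceedings of the American Mathematical Society*, vol. 135, pp. 99–106, 2007.

[5] S. Saejung, "Halpern's iteration in Banach spaces," *Nonlinear Analysis*, vol. 73, pp. 3431–3439, 2010.

[6] S. Saejung and K. Wongchan, "Strong convergence for a strongly quasi-nonexpansive sequence in Hilbert spaces," *Abstract and Applied Analysis*, vol. 2013, Article ID 174302, 2013.

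[7] J. R. Blum and D. L. Hanson, "On the mean ergodic theorem for subsequences," *Bulletin of the American Mathematical Society*, vol. 66, pp. 308–311, 1960.

[8] L. K. Jones and V. Kuftinec, "A note on the Blum–Hanson theorem," *Proceedings of the American Mathematical Society*, vol. 30, pp. 202–203, 1971.

[9] M. A. Akcoglu and L. Sucheston, "On operator convergence in Hilbert space and in Lebesgue space," *Periodica Mathematica Hungarica*, vol. 2, pp. 235–244, 1972.

[10] M. A. Akcoglu and L. Sucheston, "Weak convergence of positive contractions implies strong convergence of averages," *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, vol. 32, pp. 139–145, 1975.

[11] V. Müller and Y. Tomilov, "Quasisimilarity of power bounded operators and Blum–Hanson property," *Journal of Functional Analysis*, vol. 246, pp. 385–399, 2007.

[12] M. A. Akcoglu, J. P. Huneke, and H. Rost, "A counter example to the Blum–Hanson theorem in general spaces," *Pacific Journal of Mathematics*, vol. 50, pp. 305–308, 1974.

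[13] P. Lefèvre, É. Matheron, and A. Primot, "Smoothness, asymptotic smoothness and the Blum–Hanson property," *Israel Journal of Mathematics*, vol. 211, pp. 271–309, 2016.

[14] S. Grivaux, "The Blum–Hanson property," *Concrete Operators*, vol. 6, pp. 92–105, 2019.

[15] Z. Opial, "Weak convergence of the sequence of successive approximations for nonexpansive mappings," *Bulletin of the American Mathematical Society*, vol. 73, pp. 591–597, 1967.

[16] A. I. Danilenko and C. E. Silva, "Ergodic theory: non-singular transformations," in *Encyclopedia of Complexity and Systems Science*, Springer, New York, 2009.

[17] K. Aoyama, Y. Kimura, W. Takahashi, and M. Toyoda, "Approximation of common fixed points of a countable family of nonexpansive mappings in a Banach space," *Nonlinear Analysis*, vol. 67, pp. 2350–2360, 2007.

[18] J. Lamperti, "On the isometries of certain function-spaces," *Pacific Journal of Mathematics*, vol. 8, pp. 459–466, 1958.

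[19] W. Rudin, *Real and Complex Analysis*, 3rd edition, McGraw-Hill, New York, 1987.

[20] D. Berend and V. Bergelson, "Mixing sequences in Hilbert spaces," *Proceedings of the American Mathematical Society*, vol. 98, pp. 239–246, 1986.

[21] T. Suzuki, "Moudafi's viscosity approximations with Meir–Keeler contractions," *Journal of Mathematical Analysis and Applications*, vol. 325, pp. 342–352, 2007.
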